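# Front-Tracking sensitivities through arbitrary wave interactions for piecewise linear flux and piecewise constant data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a terminal objective function of integral type depends on the data of a scalar conservation law on the line. The unperturbed flux is piecewise linear, with no convexity assumption, and the unperturbed datum is an arbitrary step function. For integrands that are locally Lipschitz together with their derivative in the state, we prove a first-order expansion with quadratic remainder, whatever wave interactions occur. The perturbation may move the jumps of the datum and the vertices of the flux. It may also add to the datum any small bounded measurable function, with no bound on its variation. For general Lipschitz perturbations of the flux the expansion holds with a little-o remainder. This extends a theorem of Gugat, Herty, Klar and Leugering on Riemann problems. An example shows that at piecewise smooth data even one-sided directional derivatives can fail to exist.

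**Mathematics Subject Classification.** 35L65, 49K40, 49J52.

**Keywords and phrases.** Sensitivity calculus, front-tracking, non-convex flux, semismoothness.

## 1. Introduction

Descent methods for problems constrained by a conservation law need a first-order model of the objective function. For a non-convex flux such a model is hard to justify. An arbitrarily small wave can split a large shock, and an oscillating perturbation can make the pieces merge and split any number of times. The perturbed and unperturbed wave patterns then cannot be matched front by front.

Gugat, Herty, Klar and Leugering [10, Thm. 3.2] obtained an expansion with explicit one-sided derivatives for a piecewise linear flux and a single Riemann problem whose two states are perturbed. No waves interact in that setting. They announced an extension to piecewise constant controls. Here we prove an expansion with quadratic remainder at every step datum and at every time. It is uniform over all small bounded perturbations of the datum, and it includes perturbations of the vertices of the flux.

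For strictly convex fluxes, differentiability was studied by Bressan and Guerra [4], Bouchut and James [1] and Ulbrich [15]. Convex Hamilton–Jacobi equations are treated in [9]. Bressan and Marson [5] introduced tangent vectors for piecewise Lipschitz solutions of systems, and Breitkopf and Ulbrich [2] treat generalized Riemann problems. These results do not cover repeated shock splitting. We show that differentiability at piecewise smooth data is in fact false for general non-convex piecewise linear fluxes.

We differentiate Front-Tracking solutions along a path of data, a technique familiar from Bressan and Colombo [3]. As in the theory of semismooth functions [14], we compare the increment with the derivative at the *perturbed* point. The new ingredient is that linear extrapolation sends every affine piece of the perturbed potential into a fixed finite family of planes, up to a quadratic error that does not accumulate over collisions.

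Section 2 collects facts about the Cauchy problem, and Section 3 states the results. Section 4 explains how derivatives are computed. Sections 5 and 6 contain the two main lemmas, which are combined in Section 7. Examples follow in Section 8 and a summary in Section 9.

## 2. Cauchy problem

For Lipschitz $f$ and $u_0\in L^\infty(\mathbb R)$, let $y$ be the entropy solution of
$$y_t+f(y)_x=0,\qquad y(\cdot,0)=u_0. \tag{1}$$
A *potential* is a function $Y$ with $Y_x=y$ and $Y_t=-f(y)$. It is a viscosity solution of $Y_t+f(Y_x)=0$, see [13].

Consider two such problems whose fluxes have Lipschitz constants at most $c$. For a bounded interval $K$ put $K_t=K+[-ct,ct]$. The standard stability and comparison estimates [12, 13] are
$$\|(y-\bar y)(\cdot,t)\|_{L^1(K)}\le\|u_0-\bar u_0\|_{L^1(K_t)}+t\operatorname{Lip}(f-\bar f)\operatorname{TV}(u_0), \tag{2}$$
$$\sup_K|(Y-\bar Y)(\cdot,t)|\le\sup_{K_t}|(Y-\bar Y)(\cdot,0)|+t\sup|f-\bar f|. \tag{3}$$
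The last term of (2) is absent if $f=\bar f$. The last supremum in (3) is taken over an interval containing the values of both data.

Let $n,k\ge1$, and let $\Theta$ be the open set of vectors
$$\theta=(w_0,\dots,w_n;\ a_1<\dots<a_n;\ b_0<\dots<b_k;\ f_0,\dots,f_k).$$
The step function $u_\theta$ takes the values $w_0,\dots,w_n$, separated by the points $a_i$. The flux $f_\theta$ interpolates the points $(b_j,f_j)$ linearly, and its two outer pieces are prolonged to infinity. The $b_j$ are called *nodes*. Neighbouring values $w_i$, and neighbouring slopes, may coincide.

For such data Dafermos' construction gives the exact solution ([7], [12, Chap. 2]). It consists of regions of constancy, called *states*, separated by straight fronts. Between the two values of an increasing front the graph of the flux lies on or above the chord. For a decreasing front it lies on or below the chord.

Each initial jump and each collision is resolved into a monotone fan, given by the convex or concave envelope of the flux. The intermediate states of a fan are called *new*, and their values are nodes. All other states are called *initial*. If the two outer states of a collision have the same value, we regard their union as a continuation of the left one. Simultaneous collisions at different points are processed successively.

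The number of collisions is bounded in terms of $n$ and $k$. Indeed, number the possible values in increasing order. The total variation of these numbers never increases and bounds the number of fronts. Each collision lowers either this variation or the number of fronts.

Since fans are monotone, every continuous nondecreasing function $\chi$ satisfies
$$\operatorname{TV}\chi(y(\cdot,t))\le\operatorname{TV}\chi(u_0). \tag{4}$$
By approximation, (4) holds for all solutions of (1).

## 3. Main result: expansion of the objective function

Let $x_1<x_2$ and $T>0$. Assume that $g(x,u)$ and $g_u(x,u)$ are locally Lipschitz, and define
$$I(f,u_0)=\int_{x_1}^{x_2}g(x,y(x,T))\,dx.$$
Fix $\theta\in\Theta$. From now on $f=f_\theta$ and $u_0=u_\theta$. Put $\Omega=[x_1-cT,x_2+cT]$ with $c=\operatorname{Lip}f+1$. For $\delta=(\rho,v)$, where $\rho$ is an increment of $\theta$ and $v\in L^\infty(\mathbb R)$, let
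$$h(\delta)=I(f_{\theta+\rho},u_{\theta+\rho}+v),$$
$$\|\delta\|_\infty=|\rho|+\|v\|_{L^\infty},\qquad \|\delta\|_1=|\rho|+\|v\|_{L^1(\Omega)}.$$

**Theorem 3.1.** *For every $\theta\in\Theta$ there are $C,\eta_0>0$, depending only on $\theta,g,T,x_1,x_2$, such that the following holds.*

*(i) The limit $h'(\delta)=\lim_{\lambda\downarrow0}(h(\lambda\delta)-h(0))/\lambda$ exists for every $\delta$. It is Lipschitz in $\delta$ for $\|\cdot\|_1$, and*
$$|h(\delta)-h(0)-h'(\delta)|\le C\,\|\delta\|_\infty\|\delta\|_1\qquad\text{if }\|\delta\|_\infty\le\eta_0. \tag{5}$$

*(ii) The one-sided derivative $I'(\varphi,v)$ of $I$ at $(f,u_0)$ exists for every Lipschitz $\varphi$ and every $v\in L^\infty$. Uniformly in the direction,*
$$I(f+\varphi,u_0+v)=I(f,u_0)+I'(\varphi,v)+o(\operatorname{Lip}\varphi+\|v\|_{L^\infty}).$$

*(iii) The locally Lipschitz function $H(\theta)=I(f_\theta,u_\theta)$ is strongly semismooth: for $|\rho|<\eta_0$ and every $\xi$ in Clarke's generalized gradient $\partial H(\theta+\rho)$,*
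$$|H(\theta+\rho)-H(\theta)-\xi\cdot\rho|\le C|\rho|^2.$$

**Remark 3.2.** The setting of [10] is $n=1$, $\rho=0$, $g=g(u)$, with $v$ constant on each side of the jump. The order of the remainder in (5) is attained already for $f=0$ and $g=u^2$.

In [10] the integrand is only assumed to be $C^1$. A quadratic remainder needs more, as $g(u)=|u-w_0|^{3/2}$ shows. For $g\in C^1$ and $\rho=0$, approximation of $g$ in $C^1$ together with (2) and (5) gives the remainder $o(1)\|v\|_{L^1(\Omega)}$ as $\|v\|_{L^\infty}\to0$.

The step function $u_0$ cannot be replaced by a piecewise smooth function.

**Theorem 3.3.** *Let $g(x,u)=u$, $[x_1,x_2]=[0,1]$ and $T=3$. There are a piecewise linear flux $f$ and functions $w,v\in C_c^\infty(\mathbb R)$ such that $\lambda\mapsto I(f,\operatorname{sign}+w+\lambda v)$ has no right derivative at $0$.*

## 4. Front-Tracking for the derivative

In Sections 4 to 6, $v$ is a step function vanishing outside $\Omega$. We write
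$$\eta=\|\delta\|_\infty,\qquad\varepsilon=\|\delta\|_1=O(\eta),$$
and assume that $\eta$ is small. Unless stated otherwise, constants and smallness thresholds are independent of $\delta$. In particular, they do not depend on the number of jumps of $v$.

Solve (1) with the perturbation $\lambda\delta$, $0<\lambda<2$. For fixed $\delta$ the algorithm takes a bounded number of steps. Each decision, including comparisons with $T,x_1,x_2$, depends on the sign of a rational function of $\lambda$. Hence all but finitely many $\lambda$ have a neighbourhood on which the front pattern is constant and all its coordinates are rational in $\lambda$. We then call $\lambda\delta$ *regular*. Collisions of many fronts at one point are allowed. A dot denotes $\partial_\lambda$.

Let $\tilde f$ be the perturbed flux. On a state $s$ with value $p_s$, the potential equals an affine function $\pi_s(x,t)$ with gradient $(p_s,-\tilde f(p_s))$. We call $\pi_s$ the *plane* of $s$ and identify it with its graph in $\mathbb R^3$.

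**Lemma 4.1.** *Let states with values $p_0,\dots,p_l$, listed from left to right, enter a collision at $z=(x,t)$. Let a new state with value $q$ and plane $\pi$ be created there. Then there are $\mu_i\ge0$ with sum $1$ such that*
$$(q,\tilde f(q))=\sum_i\mu_i\,(p_i,\tilde f(p_i)).$$
*At a regular perturbation, any such weights satisfy*
$$\pi=\sum_i\mu_i\pi_i,\qquad\dot\pi(z)=\sum_i\mu_i\dot\pi_i(z). \tag{6}$$

*Proof.* Suppose $p_0<q<p_l$; the other case is symmetric. The point $(q,\tilde f(q))$ belongs to the lower convex envelope, so it lies on or below the chord over $[p_0,p_l]$. Some incoming front has $p_i<q\le p_{i+1}$, and the point lies on or above its chord. It therefore lies in the convex hull of the two chords.

All the planes have the same value $\zeta$ at $z$, which gives the first identity in (6). Differentiating $\pi_i(z)=\zeta$ gives $\dot\pi_i(z)=\dot\zeta-\nabla\pi_i\cdot\dot z$, and likewise for $\pi$. Averaging gives the second identity. □

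The planes present at $t=0$ are differentiated directly. For a later state, $\nabla\dot\pi$ is given by the increment of its vertex $(b_j,f_j)$, and (6) determines the constant term. This yields $\dot Y$.

Let $[\cdot]$ denote the right value minus the left value. A jump of $y(\cdot,T)$ at $X$ satisfies $[y]\dot X=-[\dot Y]$. Therefore
$$\dot h=\int_{x_1}^{x_2}g_u(x,y)\,\dot p\,dx+\sum_{\text{jumps in }(x_1,x_2)}\frac{[g]}{[y]}\,[\dot Y], \tag{7}$$
where $\dot p$ is the derivative of the value of the state at $(x,T)$.

Section 7 shows that (7), evaluated at $\lambda\delta$, equals $h'(\delta)+O(\lambda)$ for fixed $\delta$. Thus $h'(\delta)$ can be computed by running the algorithm on rational functions of $\lambda$, deciding signs at $0+$, and letting $\lambda\downarrow0$ in (7).

## 5. Counting transversal collisions

Let $S=\{w_i\}\cup\{b_j\}$. Every value $p$ of the solution perturbed by $\delta$ lies within $\eta$ of a unique $p^0\in S$, called its *type*. The type is nondecreasing in $p$. The *type point* $(p^0,f(p^0))$ differs from $(p,\tilde f(p))$ by $O(\eta)$.

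There are finitely many type points. Hence, for small $\eta$, a non-strict inequality between chord slopes, or membership in a convex hull, passes from the actual points to their type points. Here slopes are taken between distinct types. In particular, Lemma 4.1 gives:

**(H)** The type point of a state created in a collision lies in the convex hull of the incoming type points.

Call a collision *transversal* if its incoming type points are not collinear.

**Lemma 5.1.** *There is a number $N$, independent of $\delta$, that bounds both the number of transversal collisions and the number of changes of type at any fixed time.*

*Proof.* At a given time, list the types from left to right and delete consecutive repetitions. Let $V$ be the total variation of this list, and let $L$ be the length of the polygon through its type points. Initially $V=\operatorname{TV}(u_0)$. A collision replaces a string by a monotone string with the same ends, so $V$ never increases. Hence all lists belong to a fixed finite set.

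Consider a collision that preserves $V$. Its incoming types are monotone, say nondecreasing. If they are all equal, the list does not change. Otherwise the incoming type polygon is concave, because the speeds of colliding fronts decrease from left to right.

By (H), the outgoing type points lie on or above the chord joining the ends of this polygon. They also lie on or below it, because the outgoing values belong to a lower convex envelope. Thus the polygon is replaced by its chord. So $L$ does not increase, and it decreases strictly if the collision is transversal.

The pair $(V,L)$ is therefore lexicographically nonincreasing, and it decreases at each transversal collision. It takes values in a fixed finite set. □

## 6. Approximation of the derivative of the state

Let $\delta$ be regular, and evaluate all quantities at $\lambda=1$. We normalize the initial potential as
$$w_0x+\sum_{i=1}^n(w_i-w_{i-1})(x-a_i)^++\lambda\int_0^xv,$$
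with $w_i,a_i$ taken from $\theta+\lambda\rho$. Fix a rectangle $[-r,r]\times[0,T]$, where $(-r,r)$ contains $\Omega$ and all front positions up to time $T$. By (3), the potential on this rectangle is Lipschitz in $\lambda$ with constant $C_0\varepsilon$. Hence, within the rectangle,
$$|\dot\pi_s|\le C_0\varepsilon\quad\text{on the closure of each state }s\text{ created before }T. \tag{8}$$

We now define a finite family of planes that depends only on $\theta$. Let $\mathcal V_0\subset\mathbb R^3$ consist of the points of the graph of the unperturbed potential over $(a_i,0)$, $1\le i\le n$. Given $\mathcal V_j$, let $\mathcal P_j$ consist of the planes through a point of $\mathcal V_j$ with gradient $(p,-f(p))$ for some $p\in S$. Obtain $\mathcal V_{j+1}$ by adding to $\mathcal V_j$ every point that is the only common point of a subfamily of $\mathcal P_j$. Put $\mathcal P=\mathcal P_N$.

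The next statement is the elementary case of Hoffman's error bound [11].

**Lemma 6.1.** *There are $K,\tau_0>0$ with the following property. If some planes of $\mathcal P$ all have values within $\tau\le\tau_0$ of a number $\zeta$ at a point $z$, then they have a common point $(z^0,\zeta^0)$ with $|z-z^0|\le K\tau$.*

*Proof.* Each subfamily defines a linear system for $(z^0,\zeta^0)$. If the system is inconsistent, its residual has a positive lower bound. If it is consistent, the distance to its solution set is at most a constant times the residual. There are finitely many subfamilies. □

**Lemma 6.2.** *There is a constant $B$ such that, for small $\eta$, each state $s$ created before $T$ has a reference plane $\pi_s^0\in\mathcal P$ with gradient $(p_s^0,-f(p_s^0))$ for which*
$$e_s:=\pi_s-\dot\pi_s-\pi_s^0$$
*satisfies $|e_s|\le B\eta\varepsilon$ on $\mathbb R\times[0,T]$.*

*Proof.* For a new state, the gradient of $\pi_s$ is affine in $\lambda$. Hence $e_s$ is constant for such a state.

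**Step 1: time zero.** To an initial state in the $i$-th step of $u_{\theta+\rho}$, assign the unperturbed plane of the $i$-th step.

The formula for the value of this state is affine in $\lambda$, and this value stays on one linear piece of $f_{\theta+\lambda\rho}$ for $0\le\lambda\le1$. If $w_i$ is not a node, this follows from the smallness of $\eta$. If $w_i$ is a node, the difference from the moving node is a multiple of $\lambda$.

The slope of that piece has first and second $\lambda$-derivatives $O(|\rho|)$ and $O(|\rho|^2)$. The formula for $\pi_s$ therefore has second $\lambda$-derivative $O(\eta|\rho|)$, and it reduces to $\pi_s^0$ at $\lambda=0$. Taylor's formula gives $e_s=O(\eta\varepsilon)$.

Now let $s$ be a new state created at an initial jump $z$, and let $s'$ be the initial state on the left of that jump. If the jump is at $a_i+\alpha$, where $\alpha$ is the increment of $a_i$, let $\pi_s^0$ pass through the $i$-th point of $\mathcal V_0$. At any other jump $s$ and $s'$ have the same type, and we put $\pi_s^0=\pi_{s'}^0$ and $\alpha=0$. In both cases we have at $z$
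$$\pi_s=\pi_{s'},\qquad\dot\pi_s-\dot\pi_{s'}=-(p_s-p_{s'})\alpha,\qquad\pi_s^0-\pi_{s'}^0=(p_s^0-p_{s'}^0)\alpha.$$
Hence $e_s=e_{s'}(z)+O(\eta|\rho|)$. So $|e_s|\le C_1\eta\varepsilon$ for all states present at time $0+$.

**Step 2: the induction hypothesis.** Let $M$ bound the modulus of all values, and let $\gamma>0$ be a lower bound for the distance between perturbed nodes. Put
$$\Lambda_s=\begin{cases}0,&s\text{ initial},\\ M^2+\gamma^2-p_s^2,&s\text{ new}.\end{cases}$$
We prove the following by induction over the collisions, where $j\le N$ counts the transversal collisions so far.

(a) All reference planes belong to $\mathcal P_j$, and those of any two neighbouring states share a point of $\mathcal V_j$.

(b) $|e_s|\le(C_1+C_2\gamma^{-2}\Lambda_s)\,\eta\varepsilon$.

The constant $C_2$, fixed in Step 4, depends only on $\theta$, $C_0$ and $K$. Statement (b) then defines $B$, and we require $B\eta\le1$. By Step 1, both statements hold initially.

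**Step 3: proof of (a).** Consider a collision at $z$, where the potential has the value $\zeta$. By (8) and (b), the incoming reference planes satisfy
$$|\pi_i^0(z)-\zeta|\le(C_0+1)\varepsilon.$$
Lemma 6.1 gives a common point $(z^0,\zeta^0)$ with $|z-z^0|\le K(C_0+1)\varepsilon$. We let the reference planes of the new states pass through this point.

If the collision is transversal, the common point is unique. It then belongs to $\mathcal V_{j+1}$, and (a) follows.

Otherwise the incoming reference planes coincide or meet in a line. In either case their intersection $A$ is already the intersection of two neighbouring ones, so $A$ contains a point of $\mathcal V_j$. By (H), each new reference plane is a convex combination of the incoming ones and therefore contains $A$. Thus (a) holds with the same $j$.

**Step 4: proof of (b).** Let $s$ be created in this collision, with value $q$. Suppose first that an incoming new state has the value $q$. Then the two states have the same plane for all nearby $\lambda$, the same reference plane and the same weight $\Lambda$. So (b) is inherited.

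Otherwise take the weights of Lemma 4.1. By (6),
$$e_s=\sum_i\mu_ie_i(z)+\Big(\sum_i\mu_i\pi_i^0-\pi_s^0\Big)(z).$$
The affine function in parentheses vanishes at $z^0$. Its gradient is $O(\eta)$, because $\sum\mu_i\pi_i=\pi_s$ and each gradient differs from its reference gradient by $O(\eta)$. Hence
$$|e_s|\le\sum_i\mu_i|e_i(z)|+C_2\eta\varepsilon. \tag{9}$$

Every incoming state satisfies
$$\Lambda_i+\gamma^2\le M^2+\gamma^2-p_i^2+(p_i-q)^2.$$
For an initial state this follows from $|p_i|\le M$, and for a new state from $|p_i-q|\ge\gamma$. Since $\sum\mu_ip_i=q$, the right-hand side has average $\Lambda_s$. Thus
$$\sum_i\mu_i\Lambda_i\le\Lambda_s-\gamma^2.$$
Inserting (b) for the incoming states into (9) now gives (b) for $s$. □

## 7. Proof of Theorem 3.1

### 7.1. Stability of the objective function

Let $y_1,y_2$ be two solutions at time $T$, with values in a fixed bounded interval. Their objective values satisfy
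$$I_1-I_2=\int_{x_1}^{x_2}G(x,y_1,y_2)\,(Y_1-Y_2)_x\,dx,\qquad G(x,p,q)=\int_0^1g_u(x,\sigma p+(1-\sigma)q)\,d\sigma.$$
Suppose that $|y_i-z_i|\le\tau$, where the $z_i$ are uniformly bounded functions of bounded variation. Replace $y_i$ by $z_i$ in the locally Lipschitz function $G$ and integrate by parts. With all norms taken on $[x_1,x_2]$, this gives
$$|I_1-I_2|\le C(1+\operatorname{TV}z_1+\operatorname{TV}z_2)\sup|Y_1-Y_2|+C\tau\|y_1-y_2\|_{L^1}. \tag{10}$$

To compare two small perturbations $\delta=(\rho,v)$ and $\bar\delta$, first change the flux, using (3), (4) and (10) with $z_i=y_i$. Then change the datum, using (2). We obtain
$$|h(\delta)-h(\bar\delta)|\le C(1+\operatorname{TV}v)\,\|\delta-\bar\delta\|_1. \tag{11}$$
In particular $|h(\bar\delta)-h(0)|\le C\|\bar\delta\|_1$, and $H$ is locally Lipschitz.

### 7.2. Proof of (i)

By (2) we may assume that $v$ vanishes outside $\Omega$. First let $v$ be a step function. For $u$ in a small fixed neighbourhood of $p\in S$, put
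$$\hat g(x,u)=g(x,p)+g_u(x,p)(u-p).$$
Extend $\hat g$ to a function with the regularity of $g$, and let $\hat h$ be the corresponding objective function.

The solution for $(\rho,0)$ has values within $|\rho|$ of $S$. By (2), it follows that $\int_{x_1}^{x_2}\operatorname{dist}(y(x,T),S)\,dx\le C\varepsilon$. Since $\operatorname{dist}(y,S)\le\eta$,
$$|h(\delta)-\hat h(\delta)|\le C\int_{x_1}^{x_2}\operatorname{dist}(y,S)^2\,dx\le C\eta\varepsilon. \tag{12}$$

We claim that every small regular $\delta$ satisfies
$$|\hat h(\delta)-\dot{\hat h}-h(0)|\le C\eta\varepsilon. \tag{13}$$

At time $T$, divide $(x_1,x_2)$ into maximal intervals of constant type, called blocks. By Lemma 5.1 there are at most $N+1$ of them. Adjacent states in a block have parallel reference planes. These differ by $O(\varepsilon)$, by (8) and Lemma 6.2, and hence coincide by Lemma 6.1. So each block has a single reference plane $\pi^0$.

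Let $X$ separate two blocks, and let $X^0$ be the point where their reference planes agree at time $T$. At $X$,
$$[y]\,\dot X=-[\dot Y],\qquad [p^0]\,(X-X^0)=[\pi^0]=-[\dot Y]-[e].$$
Here $|[p^0]|$ is bounded below and $[y]=[p^0]+O(\eta)$. Therefore
$$\dot X=O(\varepsilon),\qquad X-\dot X=X^0+O(\eta\varepsilon). \tag{14}$$
For $X=x_1,x_2$ we put $X^0=X$ and $\dot X=0$.

On a block $(X_-,X_+)$ of type $p$, let $W=Y-\pi^0$. Then $|W_x|\le\eta$ and $W-\dot Y=e$. The block contributes
$$\int_{X_-}^{X_+}\big(g(x,p)+g_u(x,p)W_x\big)\,dx$$
to $\hat h$. This contribution minus its $\lambda$-derivative equals
$$\int_{X_-}^{X_+}g(x,p)\,dx-\Big(g(X,p)\dot X+g_u(X,p)W_x\dot X\Big)\Big|_{X_-}^{X_+}+\int_{(X_-,X_+)}g_u(x,p)\,de.$$
The last term is a Stieltjes integral, which includes the jumps of $e$ at all fronts inside the block. Integration by parts bounds it by $C\sup|e|=O(\eta\varepsilon)$, however many fronts there are. By (14), the other terms add up to $\int_{X_-^0}^{X_+^0}g(x,p)\,dx+O(\eta\varepsilon)$. Consequently
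$$\hat h(\delta)-\dot{\hat h}=Q+O(\eta\varepsilon),\qquad Q=\sum_{\text{blocks}}\int_{X_-^0}^{X_+^0}g(x,p)\,dx,$$
where the integrals are oriented.

Since $\mathcal P$ is finite and the number of blocks is bounded, $Q$ belongs to a finite set independent of $\delta$. Moreover, (14), (12) and (11) give
$$Q=\hat h(\delta)+O(\eta)=h(0)+O(\eta).$$
For small $\eta$ this forces $Q=h(0)$, which proves (13).

The function $\lambda\mapsto\hat h(\lambda\delta)$ is Lipschitz by (11). Applying (13) to $\lambda\delta$ gives, for all but finitely many $\lambda\in(0,1]$,
$$\left|\frac{d}{d\lambda}\,\frac{\hat h(\lambda\delta)-h(0)}{\lambda}\right|\le C\eta\varepsilon.$$
Integrating and using (12), we find for $0<\mu\le\lambda\le1$
$$\left|\frac{h(\lambda\delta)-h(0)}\lambda-\frac{h(\mu\delta)-h(0)}\mu\right|\le C\lambda\,\|\delta\|_\infty\|\delta\|_1. \tag{15}$$

Every $v\in L^\infty(\Omega)$ is an $L^1$ limit of step functions with no larger supremum norm. By (2), inequality (15) extends to all such $v$. Hence $h'(\delta)$ exists for small $\delta$, and by scaling for all $\delta$. Taking $\lambda=1$ and $\mu\downarrow0$ gives (5).

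Finally, apply (11) to $\lambda\delta$ and $\lambda\bar\delta$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $|h'(\delta)-h'(\bar\delta)|\le C\|\delta-\bar\delta\|_1$ for step functions $v$. The general case follows from (2). □

### 7.3. Proof of (ii)

We may assume $\varphi(0)=0$. Put $\eta=\operatorname{Lip}\varphi+\|v\|_{L^\infty}\le1$. Add to the nodes a grid of mesh $\kappa$ covering a fixed interval that contains all values. This does not change $f$. Let $\varphi_\kappa$ interpolate $\varphi$ at the nodes. Then $\operatorname{Lip}\varphi_\kappa\le\eta$, and $|\varphi-\varphi_\kappa|\le\kappa\eta$ on that interval.

Let $\chi(0)=0$, let $\chi'=0$ within distance $\eta$ of the values $w_i$, and let $\chi'=1$ elsewhere. Then $|\chi(u)-u|\le2(n+1)\eta$ and $\chi(u_0+v)=\chi(u_0)$.

Apply (10) with $z_i=\chi(y_i)$ to the solutions with datum $u_0+v$ and fluxes $f+\varphi$ and $f+\varphi_\kappa$. By (4), $\operatorname{TV}z_i\le\operatorname{TV}(u_0)$. By (2), both solutions are within $O(\eta)$ of the unperturbed one in $L^1$. Together with (3), this gives
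$$|I(f+\varphi,u_0+v)-I(f+\varphi_\kappa,u_0+v)|\le C\kappa\eta+C\eta^2, \tag{16}$$
with $C$ independent of $\kappa$.

Let $D_\lambda=(I(f+\lambda\varphi,u_0+\lambda v)-I(f,u_0))/\lambda$. Combine (16) with part (i) for the enlarged set of nodes. For $0<\mu\le\lambda\le1$ and $\lambda\eta$ below a threshold depending on $\kappa$, we get
$$|D_\lambda-D_\mu|\le2C\kappa\eta+C_\kappa\lambda\eta^2.$$
Since $\kappa$ is arbitrary, $D_\lambda$ converges as $\lambda\downarrow0$. Taking $\lambda=1$ and $\mu\downarrow0$ shows that the remainder is $o(\eta)$. □

### 7.4. Proof of (iii)

Let $\delta$ be regular and apply (7) to $g-\hat g$. On the values taken by the solution, the $u$-derivative and the difference quotients of this function are $O(\eta)$. Also $|\dot p|\le\eta$ and $[\dot Y]=O(\varepsilon)$. With (12) and (13), this gives
$$|h(\delta)-h(0)-\dot h|\le C'\eta^2, \tag{17}$$
where $C'$ may depend on the number of jumps of $v$. Applied to $\lambda\delta$, inequalities (17) and (5) prove the assertion at the end of Section 4.

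Now take $v=0$. Each ray contains only finitely many small non-regular points, so (17) holds with $\dot h=\nabla H(\theta+\rho)\cdot\rho$ for almost every small $\rho$. Clarke's gradient is the convex hull of the limits of gradients taken outside any given null set [6, Thm. 2.5.1]. This proves (iii). □

## 8. Examples

### 8.1. A derivative that is not piecewise linear

The expansion in [10] is a sum of one-sided partial derivatives. This form is lost once waves interact.

Let $f$ interpolate $(-1,-1)$, $(0,0)$, $(\frac12,1)$, $(1,0)$, $(\frac32,1)$, $(2,0)$. Let $u_0=0$ for $x<0$ and $u_0=2$ for $x>0$. Take $g=((u-1)^+)^2$, $[x_1,x_2]=[-1,1]$ and $T=2$. For small $\alpha,\beta>0$, let $v$ equal $\alpha$ on $x<-1$, $-\beta$ on $(-1,0)$, and $0$ on $x>0$.

The two fronts have speeds $(2\alpha+\beta)/(\alpha+\beta)$ and $\beta/(2+\beta)$. They meet at time $(\alpha+\beta)/(2\alpha+\beta)+O(\beta)$. The collision produces a front from $\alpha$ to $1$ and a stationary front from $1$ to $2$. Hence
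$$h'(0,v)=-\frac{\beta(\alpha+\beta)}{2(2\alpha+\beta)}.$$

### 8.2. Piecewise smooth data: proof of Theorem 3.3

Let $f$ interpolate $(-2,-1)$, $(-1,0)$, $(-\frac12,1)$, $(0,0)$, $(\frac12,\frac12)$, $(1,0)$. For $|p|\le\frac12$ we have $f(-1+p)=\max(p,2p)$ and $f(1+p)=-p$.

Choose smooth functions $A,B,V$ on $\mathbb R$ as follows:

- $A>0$ on $(0,\frac12)$, $A=0$ elsewhere, and $|A'|\le\frac1{10}$.
- $B=0$ on $(-\infty,0]$, $B$ is eventually constant, and $B$ and $B'$ take values in $[0,\frac1{10}]$.
- For small $s>0$, $A(s)=e^{-1/s}$ and $B(s)=\omega(s)A(s)$, where $\omega(s)=\frac12+\frac14\sin\log s$.
- $0\le V\le1$, $V=1$ on $[\frac14,3]$, and $V$ has compact support in $(\frac18,4)$.

The functions $A$, $B$ and $A-B$ are increasing for small $s>0$. For small $\lambda\ge0$ take the initial potential
$$|x|+(A+\lambda V)(-1-x)-B(x-1).$$
Its derivative has the form $\operatorname{sign}+w+\lambda v$ required in the theorem.

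**The solution.** Put
$$m(x,t)=\min\{(A+\lambda V)(s):\ t-x-1\le s\le2t-x-1\},$$
$$L=-x+m,\qquad R=x-B(x+t-1).$$
By the Hopf–Lax formula, $L$ is the potential of an entropy solution with $|L_x+1|\le\frac15$. The function $R$ is the potential of a smooth solution.

Let $X(t)$ be the unique point where $L=R$, let $\zeta(t)$ be the common value, and put $\beta(t)=\max_{[0,t]}\zeta$. We claim that
$$Y=\max(L,\beta,R).$$

This function has the right initial value. It equals $L$, $\beta$ and $R$ on three regions separated by Lipschitz curves $\xi_-(t)\le\xi_+(t)$. Where $\xi_-<\xi_+$ we have $\beta>\zeta$, so $\beta$ is locally constant. Thus $Y_t+f(Y_x)=0$ almost everywhere, and $Y_x$ is a weak solution of locally bounded variation. It suffices to check the chord condition at almost every point of the two curves [8].

Let $u_-$ and $u_+$ be the traces of $L_x$ and $R_x$. The chords from $(u_\pm,f(u_\pm))$ to the origin lie on or below the graph of $f$. This settles the case $\xi_-<\xi_+$. For almost every $t$ with $\xi_-=\xi_+$, the chord over $[u_-,u_+]$ has at $0$ the value
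$$f(u_-)-u_-\xi_-'=-\beta'\le0.$$
It therefore lies on or below the two chords just considered. This proves the claim.

Since $m(0,3)=0$ and $\beta\ge\zeta(0)=0$, we get
$$I=Y(1,3)-Y(0,3)=1-B(3)-\beta(3).$$

**The running maximum.** For $0\le x\le\frac14$, the interval defining $m$ contains a zero of $A$, so $0\le m\le\lambda$. It follows that $0\le X\le\frac14$. With $s=t-X(t)-1$ and $m$ evaluated at $(X(t),t)$,
$$2X=m+B(s+2X),\qquad2\zeta=m-B(s+2X). \tag{18}$$
In particular $\beta\le\lambda/2$, and $\beta=0$ for $\lambda=0$.

For $\lambda>0$ let $s_\lambda=1/\log(1/\lambda)$, so that $A(s_\lambda)=\lambda$. If $\zeta(t)>0$, then $s>0$ and $B(s)<\lambda$, so $s$ is small. Hence
$$2\zeta\le\min(\lambda,A(s))-B(s)\le\lambda-B(s_\lambda).$$

By continuity there is a time $t\in(1,\frac32)$ with $s=s_\lambda$. At this time $m=\lambda$, because $A+\lambda V\ge\lambda$ on $[s_\lambda,3]$. The first equation in (18) gives $X=O(\lambda)$. Since $B'(0)=0$, the second gives $2\zeta=\lambda-B(s_\lambda)+o(\lambda)$.

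The difference quotient of $I$ is therefore
$$-\frac{\beta(3)}\lambda=-\frac{1-\omega(s_\lambda)}2+o(1).$$
Its lower limit is $-\frac38$ and its upper limit is $-\frac18$. □

## 9. Summary

At every piecewise linear flux and every step datum, objective functions with $g$ and $g_u$ locally Lipschitz have a first-order expansion with quadratic remainder. It is uniform over small bounded perturbations of the datum and small displacements of the jumps and the flux vertices. For step perturbations, the derivative is obtained within Front-Tracking by averaging at collisions. It need not be piecewise linear, and at piecewise smooth data it need not exist.

The constants depend on the unperturbed flux and datum, and no uniformity under their refinement is claimed. For general Lipschitz perturbations of the flux, only a little-o remainder has been proved.
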